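# A Product Error Bound for Row and Column Aggregation of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

The master problem of an iterative aggregation procedure for a discounted Markov decision process (MDP) is formed from row weights and column weights. Its behavior when both are inexact is examined. Suppose that, within each block of states, the weights lie within projective distances $\varepsilon$ and $\eta$ of the left and right Perron vectors of an irreducible nonnegative matrix. It is proven that aggregation changes the logarithm of the Perron root by at most $\varepsilon\eta/2$, whatever the dimension, the partition, or the spectral gap. The constant 1/2 is best possible, and the worst possible increase is found exactly. For an MDP with positive costs and row weights concentrated on one policy, the method gives a sharp threshold for the master to be Leontief and, with one aggregate row per block and sufficiently small errors, a two-sided product bound on its optimal value. With positive costs, fixed partitions, and a Leontief first master, the value iterates of Mendelssohn's procedure are shown to reach a limit in finitely many steps, but this limit need not be optimal.

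---

AGGREGATION REPLACES the linear program (LP) of a large Markov decision process by a small master problem whose rows and columns are weighted sums of the original ones. In the procedure of Mendelssohn [1982], the columns are weighted by an estimate of the value function and the rows by an estimate of the dual variables. This choice rests on the fact that optimal weights give an exact master (Zipkin [1977]). During a computation, however, neither set of weights is exact. The master then need not be a discounted MDP, and it is not even clear that it has a solution. Mendelssohn conjectured that its dual is always Leontief, which would ensure that it does.

This paper asks how the errors in the two sets of weights combine. The main result is that they multiply. If the logarithms of the weights are wrong by at most $\varepsilon$ and $\eta$ within blocks, the Perron root of the aggregate matrix, which acts as the discount factor of the master, is wrong by a factor of at most $e^{\varepsilon\eta/2}$ (Theorem 2.1). Nothing is assumed about the relative scale of different blocks. The worst inflation factor is found exactly, and equals $\cosh\varepsilon$ when $\varepsilon=\eta$ (Theorem 2.2).

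For an MDP with positive costs and row weights concentrated on one policy, this yields a sharp accuracy threshold for the Leontief property (Theorem 3.1). With one row per block, the relative error in the optimal value of the master is at most about $H\varepsilon\eta/2$ when this quantity is small, where $H$ is an effective horizon (Theorem 3.2). If the costs are of comparable size, errors in the weights that are small relative to $(1-\beta)^{1/2}$ are therefore sufficient, where $\beta$ is the discount factor. First order bounds require errors that are small relative to $1-\beta$.

Earlier bounds are of three kinds. Those valid for arbitrary row weights are linear in the variation of the value function within blocks, with a factor $1/(1-\beta)$ (Whitt [1978], Tsitsiklis and Van Roy [1996], Li and Bertsekas [2025]). Their analogue for Perron roots is the factor $e^{\min(\varepsilon,\eta)}$ obtained from row or column sums. A second group of results takes one set of weights to be exact, as in Dietzenbacher [1992] for input-output models and Tsitsiklis and Van Roy [1997] and Van Roy [2006] for dynamic programs. When the row weights are inexact, the corresponding bounds involve the inverse of the aggregate matrix (Amortila et al. [2023]), whose behavior is the point at issue here. Finally, products of left and right errors are familiar in Galerkin eigenvalue estimates (Babuška and Osborn [1991]) and in doubly robust policy evaluation (Tang et al. [2020]). The former are asymptotic, with constants that depend on the operator. The latter evaluate the Lagrangean at given estimates and require accuracy over the whole state space. For a single block, a product bound follows from the covariance inequality of Grüss [1935]. A product bound with a universal constant for arbitrary partitions appears to be new.

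The paper also determines what happens to the master along Mendelssohn's iteration when the partitions are fixed (Theorem 4.1). The conjecture is false in general, but if the first master is Leontief then so are all the others. The subproblems, however, never change the column weights within a block. Consequently the global convergence asserted in Theorem 2.2 of Mendelssohn [1982] does not hold, and the actual limit is identified.

## 1. THE MODEL

There are $N$ states and $K$ actions. Action $k$ in state $i$ costs $c(i,k)$ and leads to state $j$ with probability $p(i,j{:}k)$. The discount factor satisfies $0<\beta<1$. It is assumed throughout that $c(i,k)>0$, which can be arranged by adding a constant to all costs. For a vector $v$, define the slacks

$$s(i,k{:}v)=c(i,k)+\beta\sum_{j}p(i,j{:}k)v(j)-v(i).$$

The optimal value function $\bar v$ is the greatest feasible point, and hence the solution, of the LP (d'Epenoux [1963])

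$$\text{Maximize }\sum_i v(i)\qquad\text{s.t. } s(i,k{:}v)\ge 0\quad\text{for all } i,k. \tag{1.1}$$

Partition the states into blocks $S_1,\dots,S_{N'}$ and the actions into groups $A_1,\dots,A_{K'}$. Let column weights $v(i)>0$ and row weights $u(i,k)\ge0$ be given. For $x\in R^{N'}$, let $x*v$ be the vector with entries $x(n)v(i)$ for $i\in S_n$. The master problem is

$$\text{Maximize }\sum_i (x*v)(i)\qquad\text{s.t. }\sum_{i\in S_n}\sum_{k\in A_l}u(i,k)\,s(i,k{:}x*v)\ge0\quad\text{for all } n,l. \tag{1.2}$$

This is program (2.1a) of Mendelssohn [1982], with $z(n)=x(n)\sum_{i\in S_n}v(i)$ and with each row multiplied by its total weight. Rows of total weight zero are omitted. The optimal value, possibly infinite, is denoted by $\hat J$.

Write the constraints as $Zx\le\tilde c$. In row $(n,l)$, only the coefficient of $x(n)$ can be positive. The master is called *Leontief* if, in addition, $\lambda Z>0$ for some $\lambda\ge0$. This is the Leontief property of the dual constraint matrix (Koehler et al. [1975]), apart from any rows with no positive coefficient, which are redundant for $x\ge0$.

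**LEMMA 1.1.** *The master is Leontief if and only if $\hat J<\infty$. In that case its solution is unique, positive, and at least as large as every feasible $x$.*

*Proof.* By the sign pattern of $Z$, the componentwise maximum of two feasible points is feasible. Since $c>0$, every sufficiently small $x\ge0$ is feasible. If $\lambda\ge0$ and $\lambda Z>0$, then $\lambda Z\max(x,0)\le\lambda\tilde c$ bounds every feasible $x$ from above. Conversely, if $\hat J<\infty$, an optimal dual solution has $\lambda Z>0$. Finally, if an optimal $x$ failed to dominate some feasible point, their maximum would have a larger objective value. ∎

For a nonnegative $N\times N$ matrix $M$ and positive vectors $u,v\in R^N$, define the *aggregate matrix*

$$\hat M(n,m)=\sum_{i\in S_n}\sum_{j\in S_m}u(i)M(i,j)v(j)\Big/\sum_{i\in S_n}u(i)v(i). \tag{1.3}$$

Thus $\hat M=(U^TV)^{-1}U^TMV$, where the $n$th columns of $U$ and $V$ agree with $u$ and $v$ on $S_n$ and vanish elsewhere. The spectral radius is denoted by $\rho(\cdot)$. The error of $u$ relative to a positive vector $u^\circ$ is measured by Hilbert's projective metric within blocks:

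$$d(u,u^\circ)=\max_n\ \max_{i,j\in S_n}\ \ln\frac{u(i)\,u^\circ(j)}{u(j)\,u^\circ(i)}. \tag{1.4}$$

Rescaling a block does not affect (1.4). The symbols $\varepsilon$ and $\eta$ denote positive upper bounds on the row and column errors.

*Example.* Take two states in one block, one action, and unit costs, and let the process alternate between the states. The optimal primal and dual variables all equal $H=1/(1-\beta)$, and (1.1) has value $J=2H$. Let $M$ be $\beta$ times the transition matrix, and put

$$u=(1+y,\,1-y),\qquad v=(1-y',\,1+y'),\qquad y=\tanh(\varepsilon/2),\quad y'=\tanh(\eta/2).$$

The errors are $\varepsilon$ and $\eta$. With $\tau=yy'$, direct calculation gives

$$\hat M=\beta\,\frac{1+\tau}{1-\tau},\qquad\text{and}\qquad \frac{\hat J}{J}=\frac1{1-(2H-1)\tau}\quad\text{if }(2H-1)\tau<1. \tag{1.5}$$

Interchanging the entries of $v$ replaces $\tau$ by $-\tau$. If $(2H-1)\tau\ge1$, the only coefficient of the master is nonpositive, so the Leontief conjecture fails.

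## 2. THE AGGREGATE MATRIX AND ITS PROPERTIES

For $q>0$, $q\ne1$, let $q'=q/(q-1)$. For $q>1$ and $0\le t\le1$, define

$$F(t,q)=\frac{(te^{q'\varepsilon}+1-t)^{1/q'}\,\big(t+(1-t)e^{q\eta}\big)^{1/q}}{te^{\varepsilon}+(1-t)e^{\eta}},\qquad G(\varepsilon,\eta)=\inf_{q>1}\ \max_{0\le t\le1}F(t,q). \tag{2.1}$$

The first lemma concerns a single block. Part (a) is a classical converse of Hölder's inequality (see Diaz et al. [1964]). Part (b) uses the variance estimate of Hoeffding [1963], with an exponent matched to the ratio of the two errors.

**LEMMA 2.1.** *Let $\mu,a,b$ be positive vectors on a finite set, and let $\ln a$ and $\ln b$ take values in intervals of lengths $\varepsilon$ and $\eta$. Write $\|f\|_q=(\sum\mu f^q)^{1/q}$ for $q\ne0$, and put*

$$D_q=\|a\|_{q'}\,\|b\|_q\Big/\sum\mu ab .$$

(a) *If $q>1$, then $D_q\le\max_tF(t,q)$.*

(b) *If $q>0$ and $|q-1|=\varepsilon/\eta$, then $|\ln D_q|\le\varepsilon\eta/2$.*

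*In particular, $G(\varepsilon,\eta)\le e^{\varepsilon\eta/2}$.*

*Proof.* (a) Scale so that $1\le a\le e^\varepsilon$ and $1\le b\le e^\eta$. Let $E$ denote expectation with probabilities proportional to $\mu ab$, and let $\varphi=(\ln a)/q-(\ln b)/q'$. Then

$$D_q=(Ee^{q'\varphi})^{1/q'}(Ee^{-q\varphi})^{1/q},\qquad -\eta/q'\le\varphi\le\varepsilon/q .$$

By convexity, neither expectation decreases when the law of $\varphi$ is replaced by the law on the two endpoints having the same mean. The endpoints correspond to $(a,b)=(e^\varepsilon,1)$ and $(a,b)=(1,e^\eta)$. Every law on the endpoints is obtained by giving these two points $\mu$-masses $t$ and $1-t$, and then $D_q=F(t,q)$.

(b) Let $\psi(\theta)=\ln\sum\mu\,a^{q'(1-\theta)}b^{q\theta}$. At $\theta=1/q$, the error formula for linear interpolation, which also holds outside $[0,1]$, gives

$$\ln D_q=(1-\theta)\psi(0)+\theta\psi(1)-\psi(\theta)=\frac{\psi''(\xi)}{2qq'}$$

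for some $\xi$. Now $\psi''(\xi)$ is the variance of $q\ln b-q'\ln a$ under a probability distribution. Since $|q'|=q\eta/\varepsilon$, this variable lies in an interval of length $q\eta+|q'|\varepsilon=2q\eta$. Hence $0\le\psi''(\xi)\le q^2\eta^2$, and

$$|\ln D_q|\le \frac{q\eta^2}{2|q'|}=\frac{\varepsilon\eta}{2}.$$

The last assertion follows by applying (b), with $q=1+\varepsilon/\eta$, to the two-point case in (a). ∎

**THEOREM 2.1.** *Let $M\ge0$ and $\gamma>0$. Let $u,v,u^\circ,v^\circ$ be positive vectors with $d(u,u^\circ)\le\varepsilon$ and $d(v,v^\circ)\le\eta$.*

(a) *If $u^\circ M\le\gamma u^\circ$ and $Mv^\circ\le\gamma v^\circ$, then $\rho(\hat M)\le\gamma\,G(\varepsilon,\eta)$.*

(b) *If $u^\circ M=\gamma u^\circ$ and $Mv^\circ=\gamma v^\circ$, then $\rho(\hat M)\ge\gamma\,e^{-\varepsilon\eta/2}$.*

*In particular, if $M\neq 0$ is irreducible with Perron vectors $u^\circ$ and $v^\circ$, then*

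$$|\ln\rho(\hat M)-\ln\rho(M)|\le\varepsilon\eta/2. \tag{2.2}$$

*Proof.* Put

$$\mu=u^\circ v^\circ,\qquad a=u/u^\circ,\qquad b=v/v^\circ,\qquad Q(i,j)=\frac{M(i,j)v^\circ(j)}{\gamma\,v^\circ(i)},$$

with products and quotients taken componentwise. Norms are formed with $\mu$. Define

$$(\Pi f)(i)=b(i)\,\frac{\sum_{j\in S_n}\mu(j)a(j)f(j)}{\sum_{j\in S_n}\mu(j)a(j)b(j)}\qquad\text{for } i\in S_n. \tag{2.3}$$

Substitution in (1.3) shows that

$$\Pi Q(x*b)=\gamma^{-1}(\hat Mx)*b. \tag{2.4}$$

Choose a nonzero $x\ge0$ with $\hat Mx=\rho(\hat M)x$. Then $x*b$ is a nonnegative eigenvector of $\Pi Q$ with eigenvalue $\rho(\hat M)/\gamma$. It therefore suffices to bound the effects of $\Pi$ and $Q$ on $\|f\|_q$ for $f\ge0$.

(i) *The operator $\Pi$.* On one block, Hölder's inequality gives $\sum\mu af\le\|a\|_{q'}\|f\|_q$ for $q>1$, and the reverse inequality for $0<q<1$. Thus on that block $\|\Pi f\|_q\le D_q\|f\|_q$ in the first case and $\|\Pi f\|_q\ge D_q\|f\|_q$ in the second. Apply Lemma 2.1, take $q$th powers, and sum over blocks. This gives $\|\Pi f\|_q\le\max_tF(t,q)\,\|f\|_q$ for all $q>1$, and also

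$$\|\Pi f\|_q\le e^{\varepsilon\eta/2}\|f\|_q\qquad\text{for } q=1+\varepsilon/\eta, \tag{2.5a}$$

$$\|\Pi f\|_q\ge e^{-\varepsilon\eta/2}\|f\|_q\qquad\text{for } q=1-\varepsilon/\eta,\ \text{ if }\varepsilon<\eta. \tag{2.5b}$$

(ii) *The upper bound.* Under (a), the row sums of $Q$ are at most one and $\mu Q\le\mu$. For $q>1$, Jensen's inequality gives $(Qf)^q\le Q(f^q)$, and hence $\|Qf\|_q\le\|f\|_q$. Therefore $\rho(\hat M)/\gamma\le\max_tF(t,q)$ for every $q>1$.

(iii) *The lower bound.* Transposing $M$ and interchanging the row and column weights leaves $\rho(\hat M)$ unchanged, so assume $\varepsilon\le\eta$. By increasing $\eta$ slightly and passing to the limit, assume $\varepsilon<\eta$. Under (b), $Q$ is stochastic and $\mu Q=\mu$. For $0<q<1$, Jensen's inequality now gives $\|Qf\|_q\ge\|f\|_q$. Together with (2.5b), this proves (b). ∎

*Remark.* That a stochastic matrix is nonexpansive in the mean square norm of its invariant measure is the basis of the analysis in Tsitsiklis and Van Roy [1997]. Using only $q=2$ here would give an exponent of order $(\varepsilon+\eta)^2$ and no lower bound. The exponents $1\pm\varepsilon/\eta$ produce the product.

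In (1.5), $\ln((1+\tau)/(1-\tau))$ is asymptotic to $\varepsilon\eta/2$ as the errors tend to zero, and $\tau$ can be given either sign. The constant in (2.2) thus cannot be improved in either direction. The next theorem shows that part (a) is exact for errors of every size. Its construction recovers $q$-norms from tensor powers by counting words, a device also used by Aubrun and Nechita [2008].

**THEOREM 2.2.** *For every $g<G(\varepsilon,\eta)$ there are a permutation matrix $M$, a partition, and weights with $d(u,\mathbf 1)\le\varepsilon$ and $d(v,\mathbf 1)\le\eta$, such that $\rho(\hat M)>g$. Moreover, $G(\varepsilon,\varepsilon)=\cosh\varepsilon$.*

*Proof.* The minimax theorem of Sion [1958] is used twice. It permits the interchange of a maximum over a compact convex set with an infimum over a convex set, for a continuous function that is quasiconcave in the first variable and quasiconvex in the second.

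(i) *There is a rational $t\in(0,1)$ with $\inf_qF(t,q)>g$.*

As a function of $t$, the numerator of $F$ is concave and the denominator is positive and affine, so $F$ is quasiconcave. As a function of $\theta=1/q\in(0,1)$, $\ln F$ is convex, by the logarithmic convexity of norms. Hence $G=\max_t\inf_qF(t,q)$.

If $t'/t$ and $(1-t')/(1-t)$ lie in $[\kappa^{-1},\kappa]$, then $F(t',q)/F(t,q)$ lies in $[\kappa^{-2},\kappa^2]$ for all $q$. So $\inf_qF(t,q)$ is continuous on $(0,1)$. Also $F\ge1$, with equality at $t=0$ and $t=1$. The claim follows.

(ii) *The construction.*

Write $t=R_1/R$. On the alphabet $\{1,\dots,R\}$, let $(a,b)$ equal $(e^\varepsilon,1)$ at the first $R_1$ letters and $(1,e^\eta)$ at the others. With unweighted norms,

$$F(t,q)=\|a\|_{q'}\|b\|_q/(a\cdot b).$$

The states are the pairs $(\ell,w)$, where $1\le\ell\le L$ and $w$ is a word of length $L$. Two states share a block if they have the same $\ell$ and their words agree outside position $\ell$. The weights are $u(\ell,w)=a(w_\ell)$ and $v(\ell,w)=b(w_\ell)$. The matrix $M$ moves $(\ell,w)$ to $(\ell+1,w)$ for $\ell<L$, and moves $(L,w)$ to $(1,Tw)$. Here $T$ is a permutation of the words, chosen below.

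Let $\Pi=V(U^TV)^{-1}U^T$, which is (2.3) with $u^\circ=v^\circ=\mathbf 1$. The matrices $\Pi M$ and $\hat M$ have the same nonzero eigenvalues. On layer $\ell$, $\Pi$ applies the rank one matrix $ba^T/(a\cdot b)$ in the $\ell$th coordinate. Put $a^\otimes(w)=\prod_\ell a(w_\ell)$, and define $b^\otimes$ similarly. Then $(\Pi M)^L$ maps a function $f$ supported on layer 1 to the function on layer 1 given by

$$b^\otimes\cdot\sum_w a^\otimes(w)f(Tw)\Big/(a\cdot b)^L .$$

Taking $f=b^\otimes$ yields

$$\rho(\hat M)^L\ge\sum_w a^\otimes(w)\,b^\otimes(Tw)\Big/(a\cdot b)^L. \tag{2.6}$$

(iii) *The choice of $T$.*

Let $\sigma,\sigma'$ be probability vectors on the alphabet, and let $h$ denote entropy. Choose letter frequencies $\sigma_L\to\sigma$ and $\sigma'_L\to\sigma'$ that are attainable by words of length $L$. By Stirling's formula, there are $e^{Lh(\sigma)+o(L)}$ words with frequencies $\sigma_L$ and $e^{Lh(\sigma')+o(L)}$ words with frequencies $\sigma'_L$. Let $T$ send as many words of the first kind as possible to words of the second kind. By (2.6),

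$$\liminf_{L\to\infty}\ \ln\rho(\hat M)\ge\sigma\cdot\ln a+\sigma'\cdot\ln b+\inf_{0<\theta<1}\{(1-\theta)h(\sigma)+\theta h(\sigma')\}-\ln(a\cdot b).$$

Maximize over $(\sigma,\sigma')$ and interchange the maximum with the infimum. Since

$$\max_{\sigma'}\{\sigma'\cdot\ln b+\theta h(\sigma')\}=\ln\|b\|_{1/\theta},$$

and similarly for $a$, the right-hand side becomes $\inf_q\ln F(t,q)$. By (i), $\rho(\hat M)>g$ for large $L$.

(iv) *Equal errors.*

If $\varepsilon=\eta$, then $\max_tF(t,2)=F(1/2,2)=\cosh\varepsilon$, so $G(\varepsilon,\varepsilon)\le\cosh\varepsilon$. In (1.5), $(1+\tau)/(1-\tau)=\cosh\varepsilon$, so Theorem 2.1(a) gives the reverse inequality. ∎

## 3. THE MASTER PROBLEM AND ITS PROPERTIES

Fix a nonrandomized stationary policy $\pi$. Write $M(i,j)=\beta p(i,j{:}\pi(i))$ and $c(i)=c(i,\pi(i))$. The primal and dual variables of $\pi$, and its total cost $J$, are given by

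$$v^\circ=c+Mv^\circ,\qquad u^\circ=\nu+u^\circ M,\qquad J=\nu\cdot v^\circ=u^\circ\cdot c, \tag{3.1}$$

where $\nu=\mathbf 1$. When $\pi$ is optimal, these are optimal solutions of (1.1) and its dual. Define the effective horizons

$$H_v=\max_i\frac{v^\circ(i)}{c(i)},\qquad H_u=\max_i\frac{u^\circ(i)}{\nu(i)}.$$

Both exceed one, and $H_v\le(\max c/\min c)/(1-\beta)$.

The weights are called *$(\varepsilon,\eta)$-accurate for $\pi$* if $u(i,k)=0$ for $k\ne\pi(i)$, the vector $u(i)=u(i,\pi(i))$ is positive, $d(u,u^\circ)\le\varepsilon$, and $d(v,v^\circ)\le\eta$. For such weights, adding the rows of (1.2) within each block gives the relaxation

$$(I-\hat M)x\le\hat c,\qquad \hat c=(U^TV)^{-1}U^Tc. \tag{3.2}$$

If $\rho(\hat M)<1$, the relaxation has the solution $(I-\hat M)^{-1}\hat c$, so the master is Leontief by Lemma 1.1. If the master has one row per block, for instance when $K'=1$, it coincides with (3.2). In that case $\rho(\hat M)<1$ is also necessary, because $\lambda\ge0$ and $\lambda(I-\hat M)>0$ imply $\lambda>0$ and $\lambda\hat M<\lambda$.

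**THEOREM 3.1.** *Let $\gamma=1-1/\max(H_u,H_v)$. If $\gamma\,G(\varepsilon,\eta)<1$, then every master formed with weights that are $(\varepsilon,\eta)$-accurate for $\pi$ is Leontief, for any partitions of the states and actions. Conversely, if $\beta\,G(\varepsilon,\eta)>1$, there is a deterministic MDP with one action, unit costs, and $\gamma=\beta$, for which some partition and some $(\varepsilon,\eta)$-accurate weights give a master that is not Leontief.*

*Proof.* By (3.1), $Mv^\circ\le\gamma v^\circ$ and $u^\circ M\le\gamma u^\circ$, so Theorem 2.1(a) gives $\rho(\hat M)<1$. For the converse, take the permutation matrix of Theorem 2.2, with $g=1/\beta$, as the transition matrix. Then $u^\circ=v^\circ=\mathbf 1/(1-\beta)$, so $\gamma=\beta$, and the aggregate of the discounted matrix has spectral radius greater than one. ∎

**THEOREM 3.2.** *Let the weights be $(\varepsilon,\eta)$-accurate for $\pi$. Put $H=H_u$ if $\varepsilon<\eta$, $H=H_v$ if $\eta<\varepsilon$, and $H=\min(H_u,H_v)$ if $\varepsilon=\eta$. If $H\varepsilon\eta<1$, then the master is Leontief and*

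$$\hat J/J\le(1-H\varepsilon\eta)^{-1/2}. \tag{3.3a}$$

*If in addition the master has one row per block, then*

$$\hat J/J\ge e^{-H\varepsilon\eta/2}. \tag{3.3b}$$

*Proof.* Relaxation can only increase $\hat J$, so it suffices to treat (3.2). When $\rho(\hat M)<1$, its value is

$$\hat J=\nu^TV\,\big(U^T(I-M)V\big)^{-1}U^Tc.$$

Both this expression and $\rho(\hat M)$ are unchanged when $M$ is transposed and $(u,u^\circ,\nu)$ is interchanged with $(v,v^\circ,c)$. The argument below uses only (3.1), $M\ge0$, and the positivity of the vectors. It may therefore be assumed that $\varepsilon\le\eta$ and $H=H_u$. By a limiting argument, assume further that $\varepsilon<\eta$.

Use the notation of the proof of Theorem 2.1 with $\gamma=1$, and put

$$g=e^{\varepsilon\eta/2},\qquad r=c/v^\circ,\qquad \omega=\nu v^\circ.$$

Equations (3.1) give

$$r+Q\mathbf 1=\mathbf 1,\qquad \mu Q=\mu-\omega,\qquad \sum\mu r=\sum\omega=J,\qquad \mu\le H\omega. \tag{3.4}$$

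(i) *The master is Leontief.*

Let $q=1+\varepsilon/\eta<2$. By Jensen's inequality and (3.4), $\|Qf\|_q^q\le(1-1/H)\|f\|_q^q$ for $f\ge0$. Hence, by (2.4) and (2.5a),

$$\rho(\hat M)^q\le g^q(1-1/H)\le e^{\varepsilon\eta-1/H}<1.$$

Let $x=(I-\hat M)^{-1}\hat c$ and $f=x*b$. Then $f>0$, and since $\Pi r=\hat c*b$,

$$f=\Pi(r+Qf),\qquad \hat J=\sum\omega f. \tag{3.5}$$

For either exponent $q$ used below, write $X=\sum\mu f^q$ and $Y=\sum\omega f^q$. By (3.4), $X\le HY$.

(ii) *The upper bound.*

Keep $q=1+\varepsilon/\eta$. Each entry of $r+Qf$ is an average of the number 1 and entries of $f$, so $(r+Qf)^q\le r+Q(f^q)$. Summing against $\mu$ and using (2.5a) and (3.5) gives

$$g^{-q}X\le J+X-Y.$$

Therefore $Y-J\le(1-g^{-q})X\le(qH\varepsilon\eta/2)\,Y$. A second use of Jensen's inequality gives

$$(\hat J/J)^q\le Y/J\le(1-qH\varepsilon\eta/2)^{-1}.$$

Since $(1-qH\varepsilon\eta/2)^{-1/q}$ increases with $q$ on $(0,2]$, (3.3a) follows.

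(iii) *The lower bound.*

Now take $q=1-\varepsilon/\eta$. Both uses of Jensen's inequality are reversed, and (2.5b) gives $g^qX\ge J+X-Y$. Thus $J-Y\le(g^q-1)HY$, and

$$(\hat J/J)^q\ge Y/J\ge\big(1+H(g^q-1)\big)^{-1}\ge g^{-qH}.$$

The last step is Bernoulli's inequality. ∎

*Comment.* To first order in $H\varepsilon\eta$, the bounds (3.3) are $1\pm H\varepsilon\eta/2$. For small errors the example gives $1\pm(2H-1)\varepsilon\eta/4$, so the coefficient is sharp as $H\to\infty$.

The restriction to one row per block is needed in (3.3b). In the example, introduce a second action with the same transitions, and let action $k$ cost 1 in state $k$ and 2 in the other state. Use exact row weights and leave the actions unaggregated. Both tight constraints are then retained, and

$$\hat J/J=\big(1+(2H-1)\tanh(\eta/2)\big)^{-1}, \tag{3.6}$$

which is an error of first order in $\eta$.

*Comment.* Accuracy can be certified from the diagonal blocks $M_{nn}$ alone, using an observation of Courtois and Semal [1984]. Suppose each $W_n=(I-M_{nn})^{-1}$ is positive, and let $e^\Delta$ bound all the ratios $W_n(i,i')W_n(j,j')/(W_n(j,i')W_n(i,j'))$. By (3.1), on $S_n$ the vector $v^\circ$ is a nonnegative combination of the columns of $W_n$, and $u^\circ$ is one of its rows. Any weights that are also nonzero combinations of this kind are $(\Delta,\Delta)$-accurate, as is seen by expanding the ratios in (1.4) term by term.

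## 4. THE ITERATIVE PROCEDURE

In the present notation, one iteration of Mendelssohn's procedure is as follows. The partitions are fixed, and $v^t>0$ and $u^t\ge0$ are given.

*Steps* (i) *and* (ii). Form and solve (1.2) with weights $u^t,v^t$. Let $x$ be the solution and $\lambda(n,l)$ any optimal multipliers. Put $\tilde v=x*v^t$, and put $\tilde u^{t+1}(i,k)=\lambda(n,l)u^t(i,k)$ for $i\in S_n$, $k\in A_l$.

*Step* (iii). On each block, let $v^{t+1}$ maximize $\sum_{i\in S_n}v(i)$ subject to

$$v(i)-\beta\sum_{j\in S_n}p(i,j{:}k)v(j)\le\tilde v(i)-\beta\sum_{j\in S_n}p(i,j{:}k)\tilde v(j)\quad\text{for } i\in S_n\text{ and all }k. \tag{4.1}$$

*Step* (iv). Put $u^{t+1}(i,k)=\max\{\tilde u^{t+1}(i,k)-s(i,k{:}v^{t+1}),\,0\}$.

**THEOREM 4.1.** *Let the partitions be fixed, let $v^0>0$ and $u^0\ge0$, and suppose that the first master is Leontief. Then every master is Leontief, and $v^1\ge v^2\ge\cdots$. After finitely many iterations, $v^t$ equals the greatest feasible point $v^*$ of (1.1) that has the form $x*v^0$. In particular, $v^*=\bar v$ if and only if $d(v^0,\bar v)=0$.*

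*Proof.* (i) *Step* (iii) *returns $\tilde v$.*

The vector $\tilde v$ is feasible in (4.1). Fix any $k$, and let $P$ be the restriction to $S_n$ of its transition matrix. Every feasible $v$ satisfies $(I-\beta P)(v-\tilde v)\le0$. Since $(I-\beta P)^{-1}\ge0$, it follows that $v\le\tilde v$.

Thus, as long as the masters are Leontief, $v^t=x^t*v^0$ with $x^t>0$. After its variables are rescaled, each master can be written with column weights $v^0$. This does not change its multipliers.

(ii) *The Leontief property is preserved.*

Suppose the master that produced $v^t$ is Leontief. Write $s^t(i,k)=s(i,k{:}v^t)$, and let $\sum_{(n)}$ denote a sum over $i\in S_n$ and all $k$. Complementary slackness gives $\sum_{(n)}\tilde u^ts^t=0$.

Only the rows of block $n$ can have a positive coefficient of $x(n)$, so dual feasibility implies that $\tilde u^t$ does not vanish on that block. Some pair $(i,k)$ in the block therefore has $\tilde u^t>0$ and $s^t\le0$, and hence $u^t>0$. Moreover, since $u^t=\tilde u^t-\min(\tilde u^t,s^t)$,

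$$\delta^t(n):=-\sum\nolimits_{(n)}u^ts^t=\sum\nolimits_{(n)}s^t\min(\tilde u^t,s^t). \tag{4.2}$$

Every term on the right is nonnegative, and a term with $s^t<0$ equals $(s^t)^2$.

Add the rows of the next master within each block to obtain a square system $Z^tx\le c^t$, where $c^t(n)=\sum_{(n)}u^tc>0$. The off-diagonal entries of $Z^t$ are nonpositive, and $Z^tx^t=c^t+\delta^t>0$ with $x^t>0$. So $Z^t$ is a nonsingular M-matrix. Its inverse is nonnegative, with diagonal entries at least $1/Z^t(n,n)$. Every feasible point of the next master is at most $(Z^t)^{-1}c^t$. That master is therefore Leontief, and

$$x^{t+1}(n)\le\big((Z^t)^{-1}c^t\big)(n)\le x^t(n)-\delta^t(n)/Z^t(n,n). \tag{4.3}$$

(iii) *The limit is $v^*$.*

By (4.3), $x^t$ decreases to some $x^*\ge0$, so the slacks are bounded. LP duality gives $\sum_{i,k}\tilde u^tc=\sum_iv^t(i)$, so $\tilde u^t$ is bounded. Hence $u^t$ and $Z^t$ are bounded, and (4.3) implies $\delta^t\to0$. By (4.2), the negative parts of the slacks tend to zero, so $x^**v^0$ is feasible in (1.1).

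If $x*v^0$ is any feasible point of (1.1), then $x$ is feasible in every master, and $x\le x^t$ by Lemma 1.1. Thus $x^**v^0=v^*$.

(iv) *The limit is reached.*

Suppose $s(i,k{:}v^*)>0$. Then (4.2) implies $\tilde u^t(i,k)\to0$, so $u^t(i,k)=0$ for all large $t$. Eventually, therefore, $u^t$ is supported on constraints that are tight at $v^*$. For such $t$, $Z^tx^*=c^t$, and (4.3) gives $x^{t+1}=x^*$.

The final assertion holds because $\bar v$ is the greatest feasible point of (1.1). ∎

*Comment.* The limit $v^*$ solves the approximate LP of Schweitzer and Seidmann [1985], with the restrictions of $v^0$ to the blocks as basis functions. If only actions are aggregated, then $d(v^0,\bar v)=0$, and the procedure finds $\bar v$ in finitely many iterations. A similar finite termination property is known for projected policy gradient methods (Liu et al. [2023]).

If states are aggregated, the iteration can lose accuracy that it had at the start. In the example, begin with $u^0=(1,1)$ and $v^0=(1-y',1+y')$. The hypotheses of Mendelssohn's Theorem 2.2 hold, and the first master has exactly the optimal value $J$. The objective value at the limit, divided by $J$, is the quantity in (3.6), which is less than one. No subsequence of the iterates converges to $\bar v$.

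## 5. CONCLUSION

The effect of weighted aggregation on the Perron root of a nonnegative matrix has been bounded by the product of the row and column errors within blocks, with a sharp universal constant. For MDPs with positive costs and row weights concentrated on one policy, the same argument gives a sharp worst case condition for the master to be Leontief. With one row per block it also gives a two-sided product bound on the optimal value. Mendelssohn's procedure with fixed partitions preserves the Leontief property, but it never reduces the column error and it may increase the row error.

The bounds concern the Perron root and the objective value, and not the individual components of the disaggregated solution. The worst increase of the Perron root is known exactly, while the worst decrease has been determined only asymptotically for small errors. It also remains to find a useful product bound for row weights that are spread over several policies.

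## REFERENCES

AMORTILA, P., N. JIANG AND C. SZEPESVÁRI. 2023. The Optimal Approximation Factors in Misspecified Off-Policy Value Function Estimation. *Proc. 40th Int. Conf. Machine Learning*; arXiv:2307.13332.

AUBRUN, G., AND I. NECHITA. 2008. Catalytic Majorization and $\ell_p$ Norms. *Comm. Math. Phys.* **278,** 133–144.

BABUŠKA, I., AND J. OSBORN. 1991. Eigenvalue Problems. In *Handbook of Numerical Analysis*, Vol. II, pp. 641–787. North-Holland, Amsterdam.

COURTOIS, P.-J., AND P. SEMAL. 1984. Bounds for the Positive Eigenvectors of Nonnegative Matrices and for Their Approximations by Decomposition. *J. ACM* **31,** 804–825.

D'EPENOUX, F. 1963. A Probabilistic Production and Inventory Problem. *Mgmt. Sci.* **10,** 98–108.

DIAZ, J. B., A. J. GOLDMAN AND F. T. METCALF. 1964. Equivalence of Certain Inequalities Complementing Those of Cauchy-Schwarz and Hölder. *J. Res. Natl. Bur. Standards* **68B,** 147–149.

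DIETZENBACHER, E. 1992. Aggregation in Multisector Models: Using the Perron Vector. *Economic Systems Res.* **4,** 3–24.

GRÜSS, G. 1935. Über das Maximum des absoluten Betrages von $\frac1{b-a}\int_a^b f(x)g(x)\,dx-\frac1{(b-a)^2}\int_a^b f(x)\,dx\int_a^b g(x)\,dx$. *Math. Z.* **39,** 215–226.

HOEFFDING, W. 1963. Probability Inequalities for Sums of Bounded Random Variables. *J. Am. Statist. Assoc.* **58,** 13–30.

KOEHLER, G. J., A. B. WHINSTON AND G. P. WRIGHT. 1975. *Optimization over Leontief Substitution Systems.* North-Holland/American Elsevier, New York.

LI, Y., AND D. BERTSEKAS. 2025. An Error Bound for Aggregation in Approximate Dynamic Programming. arXiv:2507.01324.

LIU, J., W. LI AND K. WEI. 2023. Projected Policy Gradient Converges in a Finite Number of Iterations. arXiv:2311.01104.

MENDELSSOHN, R. 1982. An Iterative Aggregation Procedure for Markov Decision Processes. *Opns. Res.* **30,** 62–73.

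SCHWEITZER, P. J., AND A. SEIDMANN. 1985. Generalized Polynomial Approximations in Markovian Decision Processes. *J. Math. Anal. Appl.* **110,** 568–582.

SION, M. 1958. On General Minimax Theorems. *Pacific J. Math.* **8,** 171–176.

TANG, Z., Y. FENG, L. LI, D. ZHOU AND Q. LIU. 2020. Doubly Robust Bias Reduction in Infinite Horizon Off-Policy Estimation. *Int. Conf. Learning Representations.*

TSITSIKLIS, J. N., AND B. VAN ROY. 1996. Feature-Based Methods for Large Scale Dynamic Programming. *Machine Learning* **22,** 59–94.

TSITSIKLIS, J. N., AND B. VAN ROY. 1997. An Analysis of Temporal-Difference Learning with Function Approximation. *IEEE Trans. Automat. Control* **42,** 674–690.

VAN ROY, B. 2006. Performance Loss Bounds for Approximate Value Iteration with State Aggregation. *Math. Opns. Res.* **31,** 234–244.

WHITT, W. 1978. Approximations of Dynamic Programs, I. *Math. Opns. Res.* **3,** 231–243.

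ZIPKIN, P. 1977. *Aggregation in Linear Programming*, Ph.D. dissertation, Yale University, New Haven, Conn.
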